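\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\op}{o_{\mathbb{P}}(1)}

\title{A Short Proof of Validity for Difference-in-Differences Tests with
Few Treated Units and Spatial Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short, elementary proof of the main results of Alvarez and Ferman on
Difference-in-Differences (DID) with few treated units: control residuals
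recover the error distribution, the usual test has exact asymptotic size with
one treated unit, and a conservative test is valid under arbitrary dependence
among several treated units. The proof does not show that critical values
converge, so it needs no limit theory for quantile functions and no control of
extreme residuals. The same argument covers the three other methods of Alvarez
and Ferman under boundary conditions that their proofs use implicitly.
Counterexamples show that these conditions cannot simply be dropped.
\end{abstract}

\section{Introduction}

When only a few units are treated, the Difference-in-Differences (DID) estimator
is inconsistent, and its distribution has to be learned from the control units.
\citet{CT} (henceforth CT) and \citet{FP} (henceforth FP) do this with control
residuals. \citet{AF23} extend their approach to staggered adoption, and
\citet{AFW} survey the literature.

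We revisit \citet{AF} (henceforth AF), who let errors be correlated across units
in an unknown way. Their main theorem, by which we mean the results in their
main text that need only their basic assumptions, has three parts:
(i) the empirical distribution of the normalized control residuals is uniformly
consistent (their Proposition 4.1);
(ii) with one treated unit, the CT and FP tests have exact asymptotic size
(their Corollary 4.1); and
(iii) with any fixed number of arbitrarily dependent treated units, their
Method 1 controls size (their Proposition 5.1).
We prove all three parts with no added assumption. The complete argument is in
Appendices \ref{pf:F}--\ref{pf:M1}.

AF prove (i) by drawing a control unit at random and passing between
conditional and unconditional convergence. For (iii), they invoke the
subadditivity of expected shortfall and then show that the estimated critical
values converge. This takes a lemma on uniform convergence of quantile
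functions, a lemma on their $L^1$ convergence, and a comparison of tail means
of residuals with tail means of errors. Some such work is unavoidable on that
route, because uniform convergence of distribution functions does not imply
convergence of tail means \citep[see][]{KSZ}.

For (i), we move the estimation error from the residuals to the point at which
the distribution function is evaluated, where it is uniformly small. For (iii),
the main idea is that size control only requires the critical values not to be
too small. Whatever uniform convergence misses in the upper tail can only
\emph{raise} the upper tail mean. Quantiles need not converge either, since a
comparison with a quantile is a statement about a $p$-value. Hence (iii) follows
from (i), the union bound and Markov's inequality.

The individual devices are classical. Bracketing a residual distribution
function is standard, and the passage to uniform convergence is P\'olya's
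argument. Bounding a dependent sum through positive parts goes back at least to
\citet{MN}, and is closely related to the formula for expected shortfall in
\citet{RU}. Our one-sided bound is a form of Fatou's lemma, and arguing with
$p$-values is usual in conformal inference \citep{CWZ}. The tests are due to CT,
FP and AF. Our contribution is to show that these devices suffice.

We also consider AF's Methods 2 to 4, which restrict the dependence among the
treated units. We do not prove their Propositions 5.2--5.4 as printed, because
those statements fail in boundary cases (Appendix \ref{app:ex}). We prove them
under conditions that exclude such cases.

\section{Setting}\label{sec:setting}

Outcomes are $Y_{st}=\theta_s+\gamma_t+\alpha_{st}d_{st}+\eta_{st}$ for
$t=1,\dots,T$, where $d_{st}=1$ if $s\in\II_1$ and $t>t^*$, and $d_{st}=0$
otherwise. The sets $\II_1$ and $\II_0$ contain $N_1$ treated and $N_0$ control
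units. The effects $\alpha_{st}$ are nonrandom, and $\alpha$ is their average
over treated units and periods. Let $W_s$ be the post-period average of
$\eta_{st}$ minus its pre-period average, and let
$\bar W=N_0^{-1}\sum_{s\in\II_0}W_s$. Differencing removes the fixed effects, so
the DID estimator and the differenced control residuals satisfy
\begin{equation}\label{eq:did}
\hat\alpha-\alpha=\frac1{N_1}\sum_{s\in\II_1}W_s-\bar W,
\qquad \widehat W_s=W_s-\bar W\quad(s\in\II_0).
\end{equation}
We test $H_0:\alpha=\alpha_0$ at level $\tau\in(0,1)$, and write $p=\tau/2$.
As in AF, limits are taken as $N_0\to\infty$ with the treated units held fixed.

\section{Setting with spatial correlation}

Each unit has a nonrandom scale $h_s=h(Z_s;\delta)$, which depends on observed
covariates $Z_s$ and is estimated by $\hat h_s=h(Z_s;\hat\delta)$.

\begin{assumption}\label{as:main}
(i) $W_s=h_s\xi_s$, where every $\xi_s$ is distributed as a variable $\xi$ with
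continuous distribution function $F$ and $\EE|\xi|<\infty$;
(ii) $h_s\ge\underline h>0$ for all $s$ and $N_0$;
(iii) $\bar W\pto0$, and
$\tilde F(x):=N_0^{-1}\sum_{s\in\II_0}\mathbf 1\{\xi_s\le x\}\pto F(x)$ for each
$x$; and
(iv) $r:=\max_{s\in\II_0\cup\II_1}|\hat h_s-h_s|\pto0$.
\end{assumption}

This is implied by AF's Assumption 4.1. It leaves the dependence among treated
units, and between treated and control units, unrestricted. We work throughout
on the event $r<\underline h$, whose probability tends to one and on which every
$\hat h_s$ is positive.

Let $\hat F$ be the empirical distribution function of
$\hat\xi_s=\widehat W_s/\hat h_s$, $s\in\II_0$, and let
$\hat H=N_1^{-1}\sum_{s\in\II_1}\hat h_s$. By \eqref{eq:did},
\begin{equation}\label{eq:X}
\hat X:=\frac{\hat\alpha-\alpha}{\hat H}\;\pto\;
X:=\frac{\sum_{s\in\II_1}h_s\xi_s}{\sum_{s\in\II_1}h_s}.
\end{equation}
Thus $X$ is a convex combination of variables with distribution $F$.

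\begin{proposition}[AF, Proposition 4.1]\label{prop:F}
Under Assumption \ref{as:main}, $D:=\sup_x|\hat F(x)-F(x)|\pto0$.
\end{proposition}
\begin{proof}See Appendix \ref{pf:F}.\end{proof}

With one treated unit, $F(X)$ is uniform, which gives the exact size of the FP
test. The CT test is the case of constant scales.

\begin{corollary}[AF, Corollary 4.1]\label{cor:one}
Let $N_1=1$, and let $\phi_{\mathrm{FP}}$ indicate that
$\hat F((\hat\alpha-\alpha_0)/\hat H)\notin[p,1-p]$. Under Assumption
\ref{as:main} and the null, $\EE[\phi_{\mathrm{FP}}]\to\tau$.
\end{corollary}
\begin{proof}See Appendix \ref{pf:one}.\end{proof}

\section{Case with $N_1>1$: the four methods}

Let $Q(u)=\inf\{x:F(x)\ge u\}$, and define $\hat Q$ from $\hat F$ in the same
way. The only property of $\hat Q$ used in our proofs is
$\hat F(\hat Q(u)-)\le u\le\hat F(\hat Q(u))$. Since $F$ is continuous, it gives
\begin{equation}\label{eq:Q}
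x>\hat Q(u)\Rightarrow\hat F(x)\ge u,\qquad
x<\hat Q(u)\Rightarrow\hat F(x)\le u,\qquad
|F(\hat Q(u))-u|\le D.
\end{equation}

\subsection{Method 1: unrestricted dependence}

In each tail, Method 1 takes the less extreme of a Bonferroni quantile and a
tail mean. Its decision rule $\phi_1$ equals one when
$\hat\alpha-\alpha_0>\hat U$ or $\hat\alpha-\alpha_0<\hat L$, where
\begin{align*}
\hat U&=\hat H\min\{\hat Q(1-p/N_1),\,\hat e\},&
\hat e&=\frac1p\int_{\hat Q(1-p)}^{\infty}v\,\hat F(dv),\\
\hat L&=\hat H\max\{\hat Q(p/N_1),\,\hat e_-\},&
\hat e_-&=\frac1p\int_{-\infty}^{\hat Q(p)}v\,\hat F(dv).
\end{align*}
The integrals may include or exclude their finite endpoints.

\begin{proposition}[AF, Proposition 5.1]\label{prop:M1}
Under Assumption \ref{as:main} and the null, $\limsup\EE[\phi_1]\le\tau$.
\end{proposition}
\begin{proof}See Appendix \ref{pf:M1}.\end{proof}

\begin{remark}
The proof covers two cases that AF's statement allows but their argument does
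not handle. First, the support of $F$ may have gaps, and then $\hat Q(u)$ need
not converge. (Their quantile lemma infers continuity of $Q$ from continuity of
$F$.) Second, an average of dependent continuous variables may have an atom at
a critical value, and then the continuous mapping theorem does not apply to
$\phi_1$.
\end{remark}

\subsection{Method 2: positive dependence}

\begin{assumption}[AF, Assumption 5.1]\label{as:pos}
For every $s\in\II_1$ and every Borel set $C\subseteq\mathbb R_+^{N_1}$ that is
closed under increasing coordinates,
$\PP[(|\xi_i|)_{i\in\II_1}\in C\mid|\xi_s|=x]$ is nondecreasing in $x$.
\end{assumption}

Let $G$ be the distribution function of $|\xi|$. Let $\hat G$ and
$\hat Q_{|\xi|}$ be the empirical distribution and quantile functions of
$|\hat\xi_s|$, $s\in\II_0$. A subscript $[j]$ denotes the $j$-th largest value
among the treated units. With $t_j=j\tau/N_1$, put
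\[
c^*=\frac1{N_1}\sum_{j=1}^{N_1}\hat h_{[j]}\,\hat Q_{|\xi|}(1-t_j),
\qquad S=\{2c^*<\hat U-\hat L\}.
\]
Method 2 reports the interval $\II_{\mathrm{Refined}}$, which equals
$[\hat\alpha-c^*,\hat\alpha+c^*]$ on $S$ and
$[\hat\alpha-\hat U,\hat\alpha-\hat L]$ otherwise.

\begin{proposition}\label{prop:M2}
Under Assumptions \ref{as:main} and \ref{as:pos},
$\liminf\PP[|\hat\alpha-\alpha|\le c^*]\ge1-\tau$. Moreover,
$\liminf\PP[\alpha\in\II_{\mathrm{Refined}}]\ge1-\tau$ if
(a) $\PP[S]$ tends to zero or to one, or
(b) $S$ is independent of the treated errors.
Condition (a) holds if the population counterparts of $2c^*$ and
$\hat U-\hat L$ differ and the quantiles in them are unique.
\end{proposition}
\begin{proof}See Appendix \ref{pf:M2}.\end{proof}

AF's proof asserts (a), but it does not follow from their assumptions. Without
some such condition, the choice between two valid intervals can depend on the
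treated errors and reduce coverage (Appendix \ref{ex:M2}).

\subsection{Methods 3 and 4: restrictions on the tails}

Under the null, both methods reject when $\hat X\notin[\hat Q(p),\hat Q(1-p)]$.
For Method 3, $\hat X$ is as in \eqref{eq:X}.

For Method 4, unit $s$ aggregates $M_s\ge1$ observations, and $h_s^2=A+B/M_s$
with $A,B\ge0$. The estimator, its target $\alpha$, and both averages in
\eqref{eq:did} are weighted by $M_s$. AF's Assumption 5.3 then implies
Assumption \ref{as:main} with the weighted $\bar W$, since their consistent
estimators $\hat A,\hat B\ge0$ give $r^2\le|\hat A-A|+|\hat B-B|$. The proof of
Proposition \ref{prop:F} is unchanged. With $M=\sum_{s\in\II_1}M_s$, we replace
\eqref{eq:X} by
\[
\hat X:=\frac{\hat\alpha-\alpha}{(\hat A+\hat B/M)^{1/2}}\;\pto\;
X:=\frac{\sum_{s\in\II_1}M_sW_s/M}{(A+B/M)^{1/2}}.
\]

\begin{assumption}[AF, Assumptions 5.2 and 5.4]\label{as:tail}
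$\PP[X\notin[Q(p),Q(1-p)]]\le\tau$.
\end{assumption}

\begin{proposition}\label{prop:M34}
Let $\phi$ be the decision rule of Method 3 or Method 4. Under Assumptions
\ref{as:main} and \ref{as:tail} and the null,
$\limsup\EE[\phi]\le\tau+\PP[F(X)\in\{p,1-p\}]$.
\end{proposition}
\begin{proof}
By \eqref{eq:Q}, rejection implies $\hat F(\hat X)\notin(p,1-p)$. By
Proposition \ref{prop:F}, $\hat F(\hat X)\pto F(X)$, so the portmanteau theorem
gives $\limsup\EE[\phi]\le\PP[F(X)\notin(p,1-p)]$. Finally,
$F(X)\notin[p,1-p]$ implies $X\notin[Q(p),Q(1-p)]$, because $F(Q(u))=u$.
\end{proof}

The extra term vanishes when the two quantiles are unique and are not atoms of
$X$, which is what AF's proof uses. In general it cannot be removed (Appendix
\ref{ex:M34}).

\section{Conclusion}

AF's main theorem requires only two asymptotic facts: the control average
vanishes, and the residual distribution function converges uniformly.
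Convergence of the critical values plays no role. Method 1 is safe in boundary
cases because its tail bound holds for closed half-lines. Methods 2 to 4 follow
from the same two facts once boundary cases are excluded.

\appendix

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:F}}\label{pf:F}

Fix $x$ and $\epsilon>0$. For each control unit,
\[
\hat\xi_s\le x\iff \xi_s\le x+\frac{x(\hat h_s-h_s)+\bar W}{h_s}.
\]
For all $s$ at once, the fraction is at most $(|x|r+|\bar W|)/\underline h=\op$
in absolute value. Hence, with probability tending to one,
\[
\tilde F(x-\epsilon)\le\hat F(x)\le\tilde F(x+\epsilon).
\]
The outer terms converge in probability to $F(x-\epsilon)$ and $F(x+\epsilon)$.
Since $F$ is continuous and $\epsilon$ is arbitrary, $\hat F(x)\pto F(x)$. Now
choose points with $F(x_j)=j/m$ for $0<j<m$. By monotonicity,
$D\le\max_j|\hat F(x_j)-F(x_j)|+1/m$, and $m$ is arbitrary. \qed

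\subsection{Proof of Corollary \ref{cor:one}}\label{pf:one}

For any $N_1$, we have $|\hat F(\hat X)-F(\hat X)|\le D$, so \eqref{eq:X} and
the continuity of $F$ give
\begin{equation}\label{eq:pv}
\hat F(\hat X)\pto F(X).
\end{equation}
If $N_1=1$, the limit is uniform on $[0,1]$, so the rejection probability tends
to $2p=\tau$. \qed

\subsection{Proof of Proposition \ref{prop:M1}}\label{pf:M1}

We treat the upper tail first. Choose $q$ with $F(q)=1-p$, and put
$e=q+\EE(\xi-q)_+/p>q$.

\medskip\noindent\emph{Step 1: a tail bound for $X$.}
Recall that $X$ is a convex combination of the treated $\xi_s$. Since
$X\le\max_{s\in\II_1}\xi_s$ and each $F(\xi_s)$ is uniform, the union bound
gives $\PP[F(X)\ge1-p/N_1]\le p$. By Markov's inequality and convexity,
\[
\PP[X\ge e]\le\frac{\EE(X-q)_+}{e-q}\le\frac{\EE(\xi-q)_+}{e-q}=p.
\]
Both events say that $X$ lies in an upper half-line, so one contains the other.
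Their union $E_+$ therefore has probability at most $p$.

\medskip\noindent\emph{Step 2: $\hat e$ is not too small.}
Let $\hat q=\hat Q(1-p)$. By \eqref{eq:Q}, $|F(\hat q)-F(q)|\le D$. Hence
$\hat q=O_{\PP}(1)$, and the closed interval between $q$ and $\hat q$ has
$\hat F$-mass at most $3D$. Replacing the range of integration in $p\hat e$ by
$(q,\infty)$ thus changes it by at most $3D\max\{|q|,|\hat q|\}=\op$. It follows
that
\begin{align}
p\hat e&=q\,(1-\hat F(q))+\int_q^\infty(1-\hat F(x))\,dx+\op\label{eq:e}\\
&\ge qp+\int_q^\infty(1-F(x)-D)_+\,dx+\op.\notag
\end{align}
By monotone convergence, the last integral tends to $\EE(\xi-q)_+$ as
$D\downarrow0$. So $\hat e\ge e+\op$, that is, $\min\{\hat e,e\}\pto e$.

\medskip\noindent\emph{Step 3: passing to the limit.}
By \eqref{eq:Q}, $\hat\alpha-\alpha>\hat U$ implies
\[
\hat V:=\max\bigl\{\hat F(\hat X)-(1-p/N_1),\;\hat X-\min\{\hat e,e\}\bigr\}\ge0.
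\]
By \eqref{eq:pv} and Step 2, $\hat V\pto V:=\max\{F(X)-(1-p/N_1),\,X-e\}$, and
$\{V\ge0\}=E_+$. For any random variables,
\begin{equation}\label{eq:closed}
\hat V\pto V\quad\Longrightarrow\quad\PP[\hat V\ge0>V]\to0,
\end{equation}
because this probability is at most
$\PP[|\hat V-V|\ge\epsilon]+\PP[-\epsilon<V<0]$ for every $\epsilon>0$. So,
outside an event of vanishing probability, rejection in the upper tail implies
$E_+$.

Changing the sign of all errors preserves \eqref{eq:X}, \eqref{eq:Q} and
$D\pto0$, with $-\hat Q(1-u)$ in place of $\hat Q(u)$. The same argument
therefore gives an event $E_-$ for the lower tail, with $\PP[E_-]\le p$. Hence
$\limsup\EE[\phi_1]\le\PP[E_+\cup E_-]\le\tau$. \qed

\subsection{Proof of Proposition \ref{prop:M2}}\label{pf:M2}

\emph{The symmetric interval.}
For treated units, also set $\hat\xi_s=(W_s-\bar W)/\hat h_s$, so that
$\hat\xi_s\pto\xi_s$. By \eqref{eq:did} and the rearrangement inequality,
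\[
|\hat\alpha-\alpha|=\Bigl|\frac1{N_1}\sum_{s\in\II_1}\hat h_s\hat\xi_s\Bigr|
\le\frac1{N_1}\sum_j\hat h_{[j]}\,|\hat\xi|_{[j]}.
\]
If this exceeds $c^*$, then $|\hat\xi|_{[j]}>\hat Q_{|\xi|}(1-t_j)$ for some
$j$, so $\max_j\{\hat G(|\hat\xi|_{[j]})-1+t_j\}\ge0$. Since
$\sup|\hat G-G|\le2D$, \eqref{eq:closed} shows that, outside an event of
vanishing probability, this implies
\[
E_2=\{G(|\xi|_{[j]})\ge1-t_j\text{ for some }j\}.
\]

The bound $\PP[E_2]\le\tau$ is the Simes inequality under positive dependence,
due in this generality to \citet{BY}. We include the known telescoping proof
\citep[see also][]{BR}. The variables $P_s=1-G(|\xi_s|)$, $s\in\II_1$, are
uniform. Let $R$ be the largest $j$ such that at least $j$ of them are at most
$t_j$, with $R=0$ if there is none. Then $E_2=\{R\ge1\}$. As $R$ is
nondecreasing in each $|\xi_s|$, Assumption \ref{as:pos} makes
$\PP[R\ge j\mid P_s\le t]$ nonincreasing in $t$. Writing
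$a_{s,j}=\PP[R\ge j\mid P_s\le t_j]$ and $a_{s,N_1+1}=0$, we obtain
\begin{align*}
\PP[E_2]&\le\sum_{s,j}\frac{\PP[R=j,\,P_s\le t_j]}{j}
=\frac\tau{N_1}\sum_{s,j}\PP[R=j\mid P_s\le t_j]\\
&\le\frac\tau{N_1}\sum_{s,j}(a_{s,j}-a_{s,j+1})\le\tau.
\end{align*}

\noindent\emph{The refined interval.}
Let $E_1=E_+\cup E_-$ be the event from Appendix \ref{pf:M1}. Both $E_1$ and
$E_2$ depend only on the treated errors and have probability at most $\tau$.
Under (a) or (b), therefore,
\[
\PP[\alpha\notin\II_{\mathrm{Refined}}]
\le\PP[E_2\cap S]+\PP[E_1\cap S^c]+o(1)\le\tau+o(1).
\]

\noindent\emph{The sufficient condition for (a).}
It is enough that both lengths converge to their population counterparts.
Unique quantiles are consistently estimated, by \eqref{eq:Q} and its analogue
for $G$. By \eqref{eq:e}, $\hat e\pto e$ if $\int_q^\infty|\hat F-F|\,dx\pto0$.
Now
\[
\int|\hat F-\tilde F|\,dx\le\frac1{N_0}\sum_{s\in\II_0}|\hat\xi_s-\xi_s|
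\le\frac{rN_0^{-1}\sum_{s\in\II_0}|\xi_s|+|\bar W|}{\underline h-r}=\op,
\]
since $\EE|\xi|<\infty$. Also, $\EE|\tilde F(x)-F(x)|$ tends to zero and is at
most $2(1-F(x))$, so $\EE\int_q^\infty|\tilde F-F|\,dx\to0$ by dominated
convergence. The argument for $\hat e_-$ is symmetric. \qed

\section{Examples where Methods 2 to 4 fail}\label{app:ex}

Let $F^\circ=0.95\,\mathrm{Unif}[-1,0]+0.05\,\mathrm{Unif}[9,10]$. This law is
absolutely continuous, has bounded support, and has mean zero. Unless stated
otherwise, $h_s=\hat h_s=1$.

\subsection{Method 2}\label{ex:M2}

Take $\tau=0.05$ and $N_1=2$, and let both treated errors equal
$\xi\sim F^\circ$, so that Assumption \ref{as:pos} holds. Let $\sigma=1$ if
$\xi$ is below its median, and $\sigma=-1$ otherwise. Given $\xi$, the controls
are independent. The $i$-th is uniform on $[9,10]$ with probability
$0.05(1+\sigma i^{-1/4})$, and uniform on $[-1,0]$ otherwise. Each control then
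has marginal law $F^\circ$, and AF's Assumptions 2.1 and 4.1 hold by
Chebyshev's inequality conditional on $\sigma$.

The share of controls in $[9,10]$ differs from $0.05$ by a drift of sign
$\sigma$ and order $N_0^{-1/4}$, plus noise of order $N_0^{-1/2}$. Hence
$\hat Q_{|\xi|}(0.95)$ tends to $1$ if $\sigma=-1$, and to $9$ if $\sigma=1$.
Since $\hat Q_{|\xi|}(0.975)\pto9.5$, the length $2c^*$ tends to $10.5$ or
$18.5$, respectively. In both cases $\hat U\pto9.75$ and $\hat L\pto-75/76$, so
$\hat U-\hat L$ tends to about $10.74$.

In the limit, Method 2 thus uses $\hat\alpha\pm5.25$ when $\sigma=-1$, and
Method 1 when $\sigma=1$. It misses $\alpha$ both when $\xi\ge9$ and when
$\xi<-75/76$. Non-coverage tends to $0.05+0.0125>\tau$.

\subsection{Methods 3 and 4}\label{ex:M34}

Take $\tau=0.1$ and $N_1=5$, and let all errors be iid with
$-\xi_s\sim F^\circ$. Then $Q(p)=-9$ and $Q(1-p)=18/19$. The event $X<-9$
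requires all five treated errors to be negative, and $X>18/19$ requires all
five to exceed $14/19$. These events have total probability at most
$0.05^5+0.25^5<\tau$, so Assumption \ref{as:tail} holds.

With probability tending to $1/2$, fewer than $5\%$ of the control errors are
negative, and then $\hat Q(p)\ge-|\bar W|$. Independently, with probability
$1-0.95^5$, some treated error is negative, and then $X\le-1$. Method 3 rejects
when both events occur, so
\[
\liminf\EE[\phi]\ge\tfrac12(1-0.95^5)>0.113>\tau.
\]

For Method 4, keep the same $W_s$. Let $M_s=1$ for the treated units, and let
$M_s$ alternate between $1$ and $2$ among the controls. Take $A$ to be the
variance of $W_s$ and $B=0$. AF estimate $(A,B)$ by nonnegative least squares of
$\widehat W_s^2$ on a constant and $1/M_s$, which is consistent here. All
estimated scales converge uniformly to $\sqrt A$, so the same lower bound holds.

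\begin{thebibliography}{99}

\bibitem[Alvarez and Ferman(2023)]{AF23}
Alvarez, L. and Ferman, B. (2023). Extensions for inference in
difference-in-differences with few treated clusters. arXiv:2302.03131.

\bibitem[Alvarez and Ferman(2026)]{AF}
Alvarez, L. and Ferman, B. (2026). Inference in difference-in-differences with
few treated units and spatial correlation. arXiv:2006.16997, first posted June
2020. Numbering refers to the version dated July 2026.

\bibitem[Alvarez et~al.(2025)]{AFW}
Alvarez, L., Ferman, B., and W\"uthrich, K. (2025). Inference with few treated
units. arXiv:2504.19841.

\bibitem[Benjamini and Yekutieli(2001)]{BY}
Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate
in multiple testing under dependency. \emph{Annals of Statistics},
29(4):1165--1188.

\bibitem[Blanchard and Roquain(2008)]{BR}
Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR
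control. \emph{Electronic Journal of Statistics}, 2:963--992.

\bibitem[Chernozhukov et~al.(2021)]{CWZ}
Chernozhukov, V., W\"uthrich, K., and Zhu, Y. (2021). An exact and robust
conformal inference method for counterfactual and synthetic controls.
\emph{Journal of the American Statistical Association}, 116(536):1849--1864.

\bibitem[Conley and Taber(2011)]{CT}
Conley, T.~G. and Taber, C.~R. (2011). Inference with ``difference in
differences'' with a small number of policy changes. \emph{Review of Economics
and Statistics}, 93(1):113--125.

\bibitem[Ferman and Pinto(2019)]{FP}
Ferman, B. and Pinto, C. (2019). Inference in differences-in-differences with
few treated groups and heteroskedasticity. \emph{Review of Economics and
Statistics}, 101(3):452--467.

\bibitem[Kr\"atschmer et~al.(2014)]{KSZ}
Kr\"atschmer, V., Schied, A., and Z\"ahle, H. (2014). Comparative and
qualitative robustness for law-invariant risk measures. \emph{Finance and
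Stochastics}, 18:271--295.

\bibitem[Meilijson and N\'adas(1979)]{MN}
Meilijson, I. and N\'adas, A. (1979). Convex majorization with an application
to the length of critical paths. \emph{Journal of Applied Probability},
16(3):671--677.

\bibitem[Rockafellar and Uryasev(2002)]{RU}
Rockafellar, R.~T. and Uryasev, S. (2002). Conditional value-at-risk for
general loss distributions. \emph{Journal of Banking and Finance},
26(7):1443--1471.

\end{thebibliography}
\end{document}
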